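# How Few Statistics Solve the EBL Utility Problem? $\Theta(\log\log n)$ Bits for Re-Ordering a Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that re-orders a problem solver's search can easily make it slower. The usual remedy is to gather statistics: the PALO′ system of Greiner and Jurišica keeps a counter for every retrieval, and aims at a local optimum. This paper determines how much a learner must remember to approach the *global* optimum. Our solver tries $n$ unit-cost steps in a listed order, until the steps tried suffice. Queries are drawn independently from an unknown distribution, under which the steps may be arbitrarily correlated. The learner is randomized, sees only where each search stopped, and refers to steps by position rather than by name. For such learners, $2\log_2\log_2 n+O(1/\epsilon)$ bits of memory *in total* bring the long-run cost within a factor $1+\epsilon$ of the best order, although convergence may be very slow. Any constant factor requires $\log_2\log_2 n-O(1)$ bits. With no memory, a simple rule that demotes failures achieves the factor $O(\log n)$, which is optimal up to $O((\log\log n)^2)$. For flat disjunctive rule lists, $O(\log\log n)$ bits also give the factor $4+\epsilon$ after polynomially many queries.

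## 1 Introduction

Explanation-based learning (EBL) systems change a problem solver in response to the problems it has solved. A change prompted by one query may be harmful on average; this is the *utility problem* [Min88]. Greiner and Jurišica [GJ92] proposed a statistical solution. Their PALO algorithm accepts a transformation only when samples show that it lowers the expected cost. Its variant PALO′ re-orders a search strategy by watching where each search stops, and keeps one counter per retrieval.

This leaves two questions. The first is whether watching one's own searches can lead to the *globally* best order, as a local optimum can be poor. Suppose that $n-1$ rules each solve a separate, equal share of the queries, and that a last rule solves them all. This order costs $n/2$, and no exchange of neighbors improves it, yet the optimum costs 1. Heuristics that promote the successful rule, such as move-to-front and transposition, never even try the last rule.

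The second question is whether the statistics are needed. When each query has exactly one solution, they hardly are: the memoryless transposition rule comes within an additive 1 of the optimum [Coe26]. The example shows that this breaks down once a query can be solved in several ways, which is the situation that learning redundant rules creates.

We answer both questions for fixed-order strategies with $n$ unit-cost steps, independent and identically distributed queries, and the position-based learners defined below. The table gives the worst-case ratio of the learner's average cost to the global optimum, for fixed $\epsilon$.

| Memory kept between queries | Ratio | Scope |
|---|---|---|
| $2\log_2\log_2 n+O(1)$ bits | at most $1+\epsilon$ | long run |
| $\log_2\log_2 n-\omega(1)$ bits | unbounded | long run, even for flat lists |
| none | $O(\log n)$ and $\Omega(\log n/(\log\log n)^2)$ | long run |
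| none | $O(\log n)$ | polynomial time, bounded-depth trees |
| $2\log_2\log_2 n+O(1)$ bits | at most $4+\epsilon$ | polynomial time, flat lists |

For large $n$, the learner in the first row cannot store even one list position, let alone a counter for each step.

Section 2 defines the model. Section 3 presents the RING algorithm, which achieves the first row. Section 4 proves the lower bound and analyzes the memoryless rule. Section 5 instantiates the framework for disjunctive reduction trees, where we obtain polynomial convergence. The conclusion relates these results to earlier work.

## 2 Framework

**Performance elements:** There are $n\ge2$ steps, each of unit cost. Each query determines which sets of steps *suffice* to end its search. We assume only that supersets of a sufficient set suffice, that the empty set does not, and that the set of all steps does.

A performance element is a list $\pi$ of the steps. Let $A_j=A_j(\pi)$ be the set of its first $j$ steps (all of them, if $j\ge n$). The cost of a query is the least $K$ for which $A_K$ suffices. Queries are drawn independently from a fixed, unknown distribution. If $U(A)$ is the probability that $A$ does not suffice, the expected cost of $\pi$ is

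$$C[\pi]=\sum_{j=0}^{n-1}U(A_j).$$

We fix an optimal list, write $C^*\ge1$ for its expected cost, and let $O_k$ be the set of its first $k$ steps. The model includes the following cases.

- *Flat lists.* Each step tries a rule or macro, and one success suffices.
- *Reduction trees* with unit-cost arcs, in which only retrievals can fail. The steps are the arcs, and a path from the root to a successful retrieval suffices. An arc listed before its parent is postponed until it is reachable, which can only lower the real cost. Every strategy for such a tree, depth-first or not, is a list with the same cost.
- *Conjunctive rules.* The steps are retrievals, and a set suffices when the facts it finds prove the query.

We do not consider strategies that change their order in the middle of a query.

**Learners:** An *$m$-state learner* keeps one of $m$ states between queries, and so uses $\log_2m$ bits. After each query it draws a new state and a permutation of the list *positions*. The distribution of this draw depends only on the old state and on $K$. For $m=1$, this is a randomized version of the memoryless rules of [Riv76].

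As in [HC70], randomness and computation within an update are free. The learner cannot read the names of the steps. Otherwise it could hide counters in the order of the list's tail and read them back, and counting its memory would mean little.

Let $C_T$ be the expected average cost of the first $T$ queries, including those spent on experiments. The *long-run cost* is $\lim_T C_T$, which exists because the list and state form a finite Markov chain. All of our upper bounds hold for every initial list.

**Two tools:** The first is the gambler's ruin formula.

**Fact 1** *A counter starts at 0. In each round it moves up with probability $p$ and down with probability $q$, where $p+q>0$. It reaches $+h$ before $-h$ with probability $p^h/(p^h+q^h)$, and reaches one of them within $h^2/(p+q)$ rounds on average.*

The second makes experiments cheap by making them rare.

**Lemma 1** *Suppose a procedure, called a sweep, takes at most $T_0$ queries on average from any list, and produces a list $\pi$ with $E\,C[\pi]\le c$. Follow each sweep by a rest, which leaves the list alone and ends after each query with probability $1/M$, where $M=nT_0/\epsilon$. Then $C_T\le(1+\epsilon)(c+\epsilon)$ for all $T\ge M/\epsilon$.*

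*Proof.* On average, at most $1+T/M$ sweeps begin during the first $T$ queries. Given the past, a sweep and its rest have expected total cost at most $nT_0+cM=(c+\epsilon)M$. The expected total is thus at most $(M+T)(c+\epsilon)$. □

## 3 The RING Algorithm

This section states the main theorem, then describes the algorithm and gives the proof.

**Theorem 1** *For every $n\ge2$ and $\epsilon\in(0,1)$, there is a learner with $2^{O(1/\epsilon)}\log^2n$ states whose long-run cost is at most $(1+\epsilon)C^*$ under every query distribution.*

The obstacle is that $k$ steps may be useful only together, hidden among about $n^k$ alternatives. A counter with $O(\log n)$ values gives a test with inverse-polynomial error, far too weak to single them out. RING therefore arranges the undecided steps in a ring, and tests its rotations. A good stretch of $k$ steps makes a number of rotations proportional to $k$ look good, and the evidence from these rotations multiplies. An exchange of neighbors, however, affects only a bounded number of rotations, so few tests are needed at a time.

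### 3.1 The Code

We assume $\epsilon\le1/5$ and prove the ratio $1+O(\epsilon)$; rescaling $\epsilon$ gives the theorem. Let $r=\lceil1/\epsilon\rceil$ and $\alpha=\epsilon/(10\cdot2^rn)$. With probability $\alpha$, the learner replaces the observed $K$ by $\infty$. The resulting $\tilde K$ satisfies $\Pr[\tilde K>j]=V(A_j)$, where

$$V(A)=\alpha+(1-\alpha)U(A).\tag{1}$$

**Levels.** A sweep draws $t$ uniformly from $\{1,\dots,r\}$, and sets $k_0=1$ and $k_\ell=2^{t+(\ell-1)r}$. At level $\ell\ge1$ we abbreviate

$$k=k_\ell,\qquad d=k_{\ell-1},\qquad R=k/d+1,\qquad \delta=\frac{\epsilon d}{5k+d}.$$

Note that $k/d\le2^r$, so $\delta\ge\delta_0:=\epsilon2^{-r}/6$.

Earlier levels have frozen a prefix $F$ of the list, whose length depends only on $t$ and $\ell$. The other $N$ steps occupy the cells of a ring, numbered modulo $N$. *Rotation $s$* is the list that consists of $F$, followed by the ring read from cell $s$. Let $X_j$ be the set of the first $j$ ring steps in a rotation (all of them, if $j\ge N$). The rotation's score and normalized score are

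$$\Phi=d\sum_{i=0}^{R-1}V(F\cup X_{id})+4k\,V(F\cup X_{Rd}),\qquad \phi=\frac{\Phi}{(5k+d)V(F)}.$$

Thus $d/(5k+d)\le\phi\le1$.

**Tests.** While running a rotation, the learner can toss a coin of bias exactly $\phi$. It waits for a query with $\tilde K>|F|$, and then declares heads with probability

$$\frac{d\cdot\#\{0\le i<R:\tilde K>|F|+id\}+4k\cdot\mathbf 1[\tilde K>|F|+Rd]}{5k+d}.$$

The procedure Test($\theta$) starts a counter at 0. On heads it moves up with probability $1-\theta$, and on tails it moves down with probability $\theta$. It reports HIGH at $+h$ and LOW at $-h$. We set

$$\beta=\frac{\epsilon\delta_0}{4n^2},\qquad\eta=\frac\beta{2n},\qquad\xi=\frac{\beta^2}{2n^{2^r}},\qquad h=\left\lceil\frac{\ln(1/\xi)}{4\delta_0}\right\rceil.$$

Let $a_\theta(\phi)>0$ be the probability of HIGH. As $\ln\frac x{1-x}$ has derivative at least 4, Fact 1 gives

$$a_\theta(\phi)\le\xi\ \text{ if }\phi\le\theta-\delta,\qquad a_\theta(\phi)\ge1-\xi\ \text{ if }\phi\ge\theta+\delta.\tag{2}$$

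For a cell $e$, let $I(e)$ be the set of rotations $\{e-id\bmod N:0\le i\le R\}$. Figure 1 shows one sweep; the constant $\zeta>0$ is chosen in Lemma 2. RING alternates sweeps and rests as in Lemma 1.

```
Draw t.  F ← {}.
For ℓ = 1, 2, ..., while N ≥ d:
   For θ = δ, 2δ, ..., while θ + 2δ < 1:
      STIR: Repeat, quitting with probability ζ before each round:
         Pick a cell e uniformly at random.
         Run Test(θ) once on each rotation in I(e).
         If all report HIGH, exchange the steps in cells e−1 and e.
      SCAN: Repeat, quitting with probability η before each round:
         Run Test(θ + 2δ) on a uniformly random rotation.
         If it reports LOW, go to FREEZE.
   FREEZE: Append to F the first k + d ring steps of the current
      rotation (all of them, if fewer remain).
```
*Figure 1: Code for one sweep of RING*

The learner never stores $e$. It applies a uniformly random rotation, treats the cell now in front as $e$, and reaches the other members of $I(e)$ by fixed shifts. Between queries it stores only $t$, $\ell$, $\theta$, the line of code, the index $i\le R$, and the counter. There are $O(\log n)$ levels and $h=2^{O(1/\epsilon)}\log n$, which gives the stated number of states.

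### 3.2 Proof of Theorem 1

An *arrangement* assigns the $N$ ring steps to the cells. Let $\phi_s(x)$ be the normalized score of rotation $s$ in arrangement $x$.

**Lemma 2** *The rounds of STIR form an irreducible Markov chain on arrangements, with stationary probabilities proportional to*

$$W(x)=\prod_{s=0}^{N-1}\frac1{a_\theta(\phi_s(x))}.$$

*For some $\zeta$ depending only on $n$ and $\epsilon$, the output of STIR is within total variation distance $\beta$ of this law.*

*Proof.* Let $x'$ result from exchanging cells $e-1$ and $e$. A cyclic interval that contains just one of these cells must start at $e$ or end at $e-1$. Hence $\phi_s(x')=\phi_s(x)$ for $s\notin I(e)$. The probability of making this exchange, multiplied by $W(x)$, is

$$\frac1N\prod_{s\notin I(e)}\frac1{a_\theta(\phi_s(x))}.$$

This is the same for $x$ and $x'$, which proves detailed balance.

Since $\phi\ge d/(5k+d)$, each exchange has probability at least some positive number depending only on $n$ and $\epsilon$. The transition matrices $P$ with this property are irreducible and form a compact set. The output law $\nu$ satisfies $\nu=\zeta\nu_0+(1-\zeta)\nu P$, where $\nu_0$ is the initial law, so $\|\nu-\nu P\|_1\le2\zeta$. By compactness, a small enough $\zeta$ forces $\nu$ within $\beta$ of the stationary law, for all such $P$ at once. □

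Write $v_j=V(O_j)$, and define the target score

$$\Phi^*=\begin{cases}\sum_{0\le j\le k}v_j+4kv_k&\text{if }\ell=1,\\[2pt] 3dV(F)+\sum_{d<j\le k}v_j+4kv_k&\text{if }\ell\ge2.\end{cases}$$

**Lemma 3** *Given $t$, with probability at least $1-\epsilon/n$, every level freezes a rotation with $\Phi\le\Phi^*+5\epsilon dV(F)$.*

*Proof.* Call an arrangement *planted* if the members of $O_k\setminus F$ occupy cells $0,1,\dots$ in their optimal order. At least $N!/n^k$ arrangements are planted.

In a planted arrangement, consider the rotations $0,-1,\dots,-(d-1)$, which are distinct because $N\ge d$. Each satisfies $F\cup X_j\supseteq O_{\min(k,\,j-d+1)}$ for $j\ge d-1$. We claim that each has score at most $\Phi^*$. For $\ell=1$ we have $d=1$, and this is immediate. For $\ell\ge2$, the terms $i=0,1,2$ contribute at most $3dV(F)$. A term $i\ge3$ contributes at most

$$d\,v_{(i-1)d+1}\le\sum_{(i-2)d<j\le(i-1)d}v_j,$$

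and the final term contributes at most $4kv_k$. This proves the claim.

Let $\phi^*=\Phi^*/((5k+d)V(F))$, and suppose $\theta\ge\phi^*+\delta$. By (2), every planted arrangement has $W\ge\xi^{-d}$. Call an arrangement *bad* if all its rotations have $\phi\ge\theta+\delta$. A bad arrangement has $W\le(1-\xi)^{-n}\le2$. The stationary probability of the bad arrangements is therefore at most

$$\frac{2\,N!}{(N!/n^k)\,\xi^{-d}}\le2\,(n^{2^r}\xi)^d\le\beta.$$

So STIR ends in a bad arrangement with probability at most $2\beta$. If the arrangement is not bad, each round of SCAN reports LOW with probability at least $1/(2n)$. SCAN then quits unsuccessfully with probability at most $2n\eta=\beta$.

For every $\theta$, SCAN runs at most $1/\eta$ tests on average. It therefore accepts a rotation with $\phi\ge\theta+3\delta$ with probability at most $\xi/\eta\le\beta$.

There are at most $n/\delta_0$ pairs $(\ell,\theta)$, so all these failures together have probability at most $4\beta n/\delta_0=\epsilon/n$. Suppose none occurs. Let $\theta^*<\phi^*+2\delta$ be the least multiple of $\delta$ that is at least $\phi^*+\delta$. If $\theta^*+2\delta<1$, the level freezes at some $\theta\le\theta^*$, with $\phi<\phi^*+5\delta$. Otherwise $\phi^*+4\delta>1$, and every rotation satisfies this inequality. Multiplying by $(5k+d)V(F)$ completes the proof. □

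We can now bound the cost of the final list $\pi$. Let $F_\ell$ be the prefix after level $\ell$, let $\Phi_\ell$ be the frozen score, and let $\lambda$ be the last level executed. The positions frozen at level $\ell$ contribute at most $\Phi_\ell-4k_\ell V(F_\ell)$ to $C[\pi]$. Fewer than $k_\lambda$ positions are never frozen, and these contribute at most $k_\lambda V(F_\lambda)$.

For $\ell\ge2$, the bound of Lemma 3 contains the term $(3+5\epsilon)k_{\ell-1}V(F_{\ell-1})$. It is cancelled by the amount subtracted at level $\ell-1$. The unfrozen positions are cancelled by the amount subtracted at level $\lambda$. On the event of Lemma 3, this leaves

$$C[\pi]\le\sum_{j=0}^{k_\lambda}v_j+4\sum_{\ell=1}^{\lambda}k_\ell v_{k_\ell}+5\epsilon\le C^*+4\sum_{\ell\ge1}k_\ell U(O_{k_\ell})+6\epsilon.$$

The second inequality uses $v_j\le\alpha+U(O_j)$ and $k_\lambda\le2^rn$.

Each power $2^i$ with $i\ge1$ occurs among the $k_\ell$ for exactly one value of $t$. By monotonicity, $\sum_{i\ge1}2^iU(O_{2^i})\le2C^*$. Averaging over $t$, and adding $n\cdot\epsilon/n$ for failures, we obtain

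$$E\,C[\pi]\le C^*+8C^*/r+7\epsilon\le(1+15\epsilon)C^*.$$

Each coin takes at most $1/\alpha$ queries on average. Hence the expected length of a sweep has a bound depending only on $n$ and $\epsilon$, and Lemma 1 completes the proof of Theorem 1. □

## 4 Learning with Fewer Statistics

Subsection 4.1 shows that RING uses at most about twice the necessary number of bits. Subsection 4.2 shows what remains possible with none.

### 4.1 Some Statistics Are Necessary

**Theorem 2** *Let $L\ge2$ be an integer with $132\,mL\ln^2L\le\ln n$. For every $m$-state learner and every initial list, there is a query distribution on a flat list with $C^*\le3$ and long-run cost at least $L/4$.*

A constant ratio therefore requires $m=\Omega(\log n)$. A memoryless learner has ratio $\Omega(\log n/(\log\log n)^2)$.

We use the Markov chain tree theorem (see [LR86]). It says that in a finite chain with a single closed class, the stationary probability of a state $y$ is proportional to the total weight of the spanning trees directed toward $y$. The weight of a tree is the product of its transition probabilities.

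*Proof.* Choose a rule $g$ uniformly at random, and generate queries as follows.

- With probability $1-1/L$, rule $g$ succeeds, and every other rule succeeds independently with probability $1/L$.
- With probability $1/L$, every rule succeeds independently with probability $1/(2L)$.

Placing $g$ first costs at most $1+2L/L=3$. Any list with $g$ beyond position $L$ costs at least $\sum_{j<L}(1-1/L)^j\ge L/2$.

Let outcome $k\le n$ mean that the first success is at position $k$, and let $k=n+1$ mean that there is none. (The learner is free to ignore the difference between $n$ and $n+1$.) Let $G$ and $H$ be the outcome laws when all rules succeed independently with probability $1/L$ and $1/(2L)$, respectively. With $\rho=1-1/(2L)$, we have $G(k)\le2\rho^{k-1}H(k)$.

Define the reference law $Q=(1-1/L)G+H/L$. When $g$ is at position $j$, the true law is

$$P_j(k)=\begin{cases}Q(k)&k<j,\\(L-1)G(j)+H(j)/L&k=j,\\H(k)/L&k>j.\end{cases}$$

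Hence $1/z_j\le P_j(k)/Q(k)\le z_j$ for all $k$, where $z_j=1+2L^2\rho^{j-1}$.

Let $J=\lceil2L\ln(2L^2)\rceil\le7L\ln L$. Each $\ln z_j$ is at most $4\ln L$, and those with $j>J$ sum to at most $1/(1-\rho)=2L$. Thus

$$\sum_j\ln z_j\le33L\ln^2L.$$

The position of $g$ and the learner's state form a Markov chain with $nm$ states. Compare it with the reference chain, in which all outcomes are drawn from $Q$. In the reference chain the permutations applied are independent of $g$, so the position of $g$ is uniform at all times.

Modify both chains to restart from the initial law, with a fresh $g$, with probability $\kappa>0$ at each step. Each then has a single closed class. Their transition probabilities out of a state with position $j$ still agree within a factor $z_j$.

A spanning tree uses at most one transition out of each state. Its weights in the two chains therefore agree within the factor $\Gamma=\prod_jz_j^m$, and the stationary probabilities agree within $\Gamma^2\le\sqrt n$. In the true chain, $g$ is thus among the first $L$ positions with stationary probability at most $L/\sqrt n\le1/2$.

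As $\kappa\to0$, the stationary law tends to the long-run average law of the unmodified chain. The long-run cost, averaged over $g$, is therefore at least $L/4$, and some $g$ attains this. □

### 4.2 No Statistics at All

The memoryless rule in Figure 2 acts on failures rather than successes.

```
After a query of cost K, do nothing with probability 1/2.  Otherwise:
   Pick j uniformly from {1, ..., n−1}.
   If K > j, exchange positions j and j+1.
   If K ≤ j, exchange them with probability 1/n.
```
*Figure 2: Code for DEMOTE*

From here on, $V$ is given by (1) with $\alpha=1/n$, and again $v_k=V(O_k)$.

**Theorem 3** *Under every query distribution, the stationary law of DEMOTE is*

$$\mu(\pi)\ \propto\ \prod_{j=0}^{n-1}\frac1{V(A_j(\pi))},$$

*and its long-run cost is at most $16\ln n\cdot C^*$.*

The proof uses two lemmas. For a set $P$ of $p$ steps, let $\pi^P$ be $\pi$ with $P$ moved to the front, preserving the order inside $P$ and the order outside it. Define

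$$Z_P(\pi)=\sum_{j=0}^{n-1}\ln\frac{V(A_j)}{V(A_j\cup P)}\ \in[0,\,n\ln n].$$

**Lemma 4** *If $\sigma$ is obtained from $\pi$ by moving members of $P$ forward past non-members, then $\mu(\sigma)\ge n^{-p}\mu(\pi)$. Moreover, $\mu(\pi^P)\ge n^{-p}e^{Z_P(\pi)}\mu(\pi)$.*

*Proof.* No step moves back more than $p$ places, so $A_{j+p}(\sigma)\supseteq A_j(\pi)$. As $1/n\le V\le1$,

$$\prod_{j=0}^{n-1}V(A_j(\sigma))\le\prod_{j=0}^{n-1-p}V(A_j(\pi))\le n^p\prod_{j=0}^{n-1}V(A_j(\pi)).$$

When $\sigma=\pi^P$, the same holds with $A_j(\pi)\cup P$ in place of $A_j(\pi)$. □

**Lemma 5** *Let $B\ge1$. If a random list $\pi$ satisfies*

$$E\sum_{j=0}^{n-1}\Big(1-\frac{v_k}{V(A_j)}\Big)_+\le Bk\qquad\text{for all }1\le k<n,\tag{3}$$

*then $E\,C[\pi]\le8BC^*$.*

*Proof.* For $y\in(0,1)$, let $k(y)=\#\{0\le k<n:v_k>y/2\}\ge1$. If $k(y)<n$, then $v_{k(y)}\le y/2$. In that case each $j$ with $V(A_j)>y$ contributes at least $1/2$ to (3), so

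$$E\,\#\{0\le j<n:V(A_j)>y\}\le2B\,k(y).$$

This is also true, trivially, if $k(y)=n$. Integrating over $y$ gives $E\,C[\pi]\le4B\sum_{k<n}v_k\le4B(C^*+1)\le8BC^*$. □

*Proof of Theorem 3.* Once $j$ is picked, the exchange occurs with probability $V(A_j)$. It changes no prefix set other than $A_j$. So $\mu(\pi)V(A_j(\pi))$ is the same before and after the exchange, which is detailed balance. The chain is irreducible because $V\ge1/n$.

The map $\pi\mapsto\pi^P$ is at most $n^p$-to-one. Lemma 4 then gives $E_\mu e^{Z_P}\le n^{2p}$, and so $E_\mu Z_P\le2p\ln n$. Take $P=O_k$. We have $V(A_j\cup O_k)\le\min\{V(A_j),v_k\}$ and $\ln(1/x)\ge1-x$. Hence (3) holds with $B=2\ln n$. □

## 5 Instantiation: Learning Good Strategies Quickly

Theorems 1 and 3 concern the long run, and some such qualification is unavoidable. Ordering a flat list is the min-sum set cover problem, which is NP-hard to approximate within any constant below 4 [FLT04]. One can simulate a learner on such an instance and keep the best list seen. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner achieves a constant ratio below 4 after polynomially many queries. This section gives two guarantees that do hold in polynomial time.

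### 5.1 Trees of Bounded Depth

**Theorem 4** *On a unit-cost reduction tree of depth $D$ in which only retrievals can fail, DEMOTE satisfies $C_T\le40D\ln n\cdot C^*$ for all $T\ge16n^{4D+8}$. Flat lists are the case $D=1$.*

The proof does not show that the chain mixes. It shows only that the flows between neighboring lists nearly balance, which is enough to apply Lemma 4.

*Proof.* Let $\pi^{(j)}$ be $\pi$ with positions $j$ and $j+1$ exchanged. Let $Q_j$ be the kernel that makes this exchange with probability $V(A_j)$. For a law $\nu$ on lists, define

$$\iota_j=\|\nu-\nu Q_j\|_1=\sum_\pi\big|\nu(\pi)V(A_j(\pi))-\nu(\pi^{(j)})V(A_j(\pi^{(j)}))\big|,\qquad\iota=\sum_j\iota_j.$$

We call each summand the *imbalance* of its exchange.

One query turns $\nu$ into the average over $j$ of $\nu_j=(\nu+\nu Q_j)/2$. As $Q_j$ preserves $\mu$, we have $\mathrm{KL}(\nu Q_j\|\mu)\le\mathrm{KL}(\nu\|\mu)$. Pinsker's inequality then gives

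$$\mathrm{KL}(\nu_j\|\mu)\le\mathrm{KL}(\nu\|\mu)-\tfrac12\mathrm{KL}(\nu\|\nu_j)-\tfrac12\mathrm{KL}(\nu Q_j\|\nu_j)\le\mathrm{KL}(\nu\|\mu)-\iota_j^2/8.$$

By convexity, each query lowers the divergence by at least $\iota^2/(8n^2)$. The divergence starts at no more than $\ln(n!\,n^n)\le2n\ln n$. The average of $\iota$ over the first $T$ queries is therefore at most

$$(16n^3\ln n/T)^{1/2}\le n^{-2D-2}.$$

Fix a set $P$ of at most $D$ steps. Join $\pi$ to $\pi^P$ by exchanges that move members of $P$ forward past non-members. By Lemma 4, each such exchange changes $\nu/\mu$ by at most $n^{D+1}/\mu(\pi)$ times its imbalance. Therefore

$$\nu(\pi)\le n^De^{-Z_P(\pi)}\nu(\pi^P)+n^{D+1}\cdot(\text{total imbalance along the path}).$$

At most $n^D$ lists share the same $\pi^P$, and their paths stay among these lists. Summing over $\pi$ gives

$$\Pr\nolimits_\nu[Z_P\ge x]\le n^{2D}e^{-x}+n^{2D+1}\iota.$$

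Take $x=(2D+1)\ln n$, and recall that $Z_P\le n\ln n$. The list in use at a uniformly random one of the first $T$ queries then satisfies $E\,Z_P\le(2D+3)\ln n$.

For $k<n$, let $P_1,P_2,\dots$ be the root-to-retrieval paths contained in $O_k$. There are at most $k$ of them. Whenever $O_k$ suffices, one of them does. Thus, for every set $A$,

$$V(A)-v_k\le\sum_i\big(V(A)-V(A\cup P_i)\big).$$

The sum in (3) is consequently at most $\sum_iZ_{P_i}$. Lemma 5 applies with $B=(2D+3)\ln n\le5D\ln n$. □

### 5.2 Flat Lists

**Theorem 5** *For flat lists and $\epsilon\in(0,1)$, there is a polynomial-time learner with $O(\epsilon^{-2}\log^2(n/\epsilon))$ states such that $C_T\le(4+\epsilon)C^*$ for all $T\ge\mathrm{poly}(n/\epsilon)$, under every query distribution.*

*Proof.* We assume $\epsilon\le1/4$ and prove the ratio $4+O(\epsilon)$. Let $u(a\mid A)$ be the probability that rule $a$ succeeds while all rules in $A$ fail, and let $\gamma=\epsilon/n^2$.

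Divide the positions into blocks. Block $\ell$ has size $s_\ell=\max\{1,\lfloor\epsilon b_{\ell-1}\rfloor\}$ and ends at $b_\ell=b_{\ell-1}+s_\ell$, where $b_0=0$; the last block is truncated at $n$. There are $O(\epsilon^{-1}\log n)$ blocks. Writing $A=A_{b_\ell}$, call block $\ell$ *stable* if

$$u(c\mid A-a)\le(1+\epsilon)\big(u(a\mid A-a)+\gamma\big)\quad\text{for every $a$ in the block and every $c\notin A$.}$$

The last block is always stable.

*The sweep.* The learner treats the other blocks in order. Before each trial, it leaves the current block with probability $\eta=\epsilon\gamma/(16n^4)$.

A trial picks $a$ uniformly from the block and $c$ uniformly from behind it, and brings them to positions $b=b_\ell$ and $b+1$. Before each query, a fair coin decides which of the two stands at $b$. A counter starts at 0 and is updated as follows.

- If $c$ stands at $b$, it moves up with probability $\mathbf 1[K=b]/4$.
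- If $a$ stands at $b$, it moves down with probability $(1+\epsilon)(\mathbf 1[K=b]+\gamma)/4$.

At $+h$, rule $c$ replaces $a$ in the block; at $-h$, rule $a$ stays. Choose $h=O(\epsilon^{-1}\log(n/\epsilon))$ with $(1+\epsilon)^{-h}\le\eta\epsilon/(2n^2)$. The learner stores only $\ell$, the counter and the coin. By Fact 1, a sweep takes at most $8nh^2/(\eta\gamma)$ queries on average.

*The sweep makes every block stable.* Call a replacement an *error* if it lowers $U(A_b)$ by less than $\gamma$. By Fact 1, a trial makes an error with probability at most $(1+\epsilon)^{-h}$. A block therefore sees an error with probability at most $\epsilon/(2n^2)$.

Up to and including the first error, there are at most $2/\gamma$ replacements. While the block is unstable, each opportunity to leave it is followed by a replacement with probability at least $1/(4n^2)$. On average, then, at most $8n^2/\gamma$ such opportunities precede the first error. The chance of taking one is at most $8n^2\eta/\gamma=\epsilon/(2n^2)$.

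Work on later blocks does not affect the stability of earlier ones. So all blocks end up stable with probability at least $1-\epsilon/n$.

*Stable lists are good.* Unsolvable queries cost $n$ under every list. For this part only, we remove their contribution from $U$, $C$ and $C^*$. Put $U_\ell=U(A_{b_\ell})$ and $\Delta_\ell=U_{\ell-1}-U_\ell$. Then

$$C[\pi]\le\hat C:=\sum_\ell s_\ell U_{\ell-1}=\sum_\ell b_\ell\Delta_\ell.$$

The values $u(a\mid A-a)$ in block $\ell$ are probabilities of disjoint events, and sum to at most $\Delta_\ell$. Pick $a$ with $u(a\mid A-a)\le\Delta_\ell/s_\ell$. By stability, every rule $c$ has $u(c\mid A-a)\le(1+\epsilon)(\Delta_\ell/s_\ell+\gamma)$.

Let $Y_\ell=U(A-a)$. This equals $U_{\ell-1}$ if $s_\ell=1$, and is at least $U_\ell$ otherwise. Since $s_\ell\le\epsilon b_\ell$ whenever $s_\ell>1$, we have $\sum_\ell s_\ell Y_\ell\ge(1-\epsilon)\hat C$. A union bound over $O_k$ gives, for $0\le k\le n$,

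$$Y_\ell\le U(O_k)+(1+\epsilon)k\Delta_\ell/s_\ell+2n\gamma.$$

Let $k(y)$ be the least $k$ with $U(O_k)\le y/2$, so that $\int_0^1k(y)\,dy\le2C^*$. Substitute $k=k(y)$, average over $y\in[U_\ell,U_{\ell-1}]$, and multiply by $s_\ell$:

$$s_\ell Y_\ell\le\tfrac12s_\ell U_{\ell-1}+(1+\epsilon)\int_{U_\ell}^{U_{\ell-1}}k(y)\,dy+2n\gamma s_\ell.$$

(If $\Delta_\ell=0$, take $k=n$ instead.) Summing over $\ell$ yields

$$(\tfrac12-\epsilon)\hat C\le2(1+\epsilon)C^*+2\epsilon.$$

Restoring the unsolvable queries, a sweep produces a list of expected cost at most $(4+O(\epsilon))C^*$. Lemma 1 completes the proof. □

## 6 Conclusion

**Comparison with other relevant research:** PALO [GJ92] applies to arbitrary spaces of performance elements, and with high probability each of its changes is an improvement. Our learners handle only orderings, and they sometimes run worse lists. In return, their guarantees refer to the global optimum, and they keep almost no statistics.

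Self-organizing lists have been studied mainly for queries with a single solution. Hendricks [Hen72] and Rivest [Riv76] found the stationary laws of move-to-front and transposition. Coester [Coe26] proved that transposition is within 1 of optimal, and Mizgerd [Miz26] obtained an additive constant in polynomial time. Rules that approach the optimum using a pointer and a counter appear in [KR80, GMS81]. For single-solution queries, the product in Theorem 3 with $\alpha=0$ is exactly the move-to-front law, so DEMOTE extends that law to correlated and conjunctive queries. Theorem 2 shows that Coester's guarantee has no such extension, for any memoryless learner in our model.

The factor 4 for min-sum set cover is achieved by the greedy algorithm [FLT04], by local search [MBMW05], and by online learning with weights for every rule [SG08]. The last part of the proof of Theorem 5 adapts the histogram argument of [FLT04]; what is new there is the memory bound. The memoryless algorithm of [FKK+20] handles adversarial sequences and pays for its moves, but it sees every successful rule. Against the best fixed list, its ratio is $2^{O(\sqrt{\log n\log s})}$ when queries have at most $s$ solutions.

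Several of our tools are borrowed. Testing with a bounded counter goes back to Hellman and Cover [HC70], and Leighton and Rivest [LR86] used the tree theorem for finite-memory lower bounds. Leaving a solution only after it fails repeated tests is the idea of the stochastic ruler [YM92]. Randomly shifted geometric scales are standard for latency problems; see [Sit14]. The entropy argument in Theorem 4 follows the method of locally stationary distributions [LMR+24].

**Contributions:** For position-based learners that re-order $n$ unit-cost steps under a fixed query distribution, this paper shows that statistics are necessary, and that very few are enough. In the long run, $\Theta(\log\log n)$ bits are necessary and sufficient to come within any fixed factor greater than 1 of the global optimum. Without memory, the best ratio is $\log n$, up to a factor $O((\log\log n)^2)$. Two gaps remain: that factor, and the leading constant in the number of bits, which lies between 1 and 2. Our time bounds are also large, and we make no empirical claims.
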